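\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Hil}{\mathbf{H}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

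\title{The Smallest Dead Zone of an Honest Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{freeman} bounds the local power of an honest test by $\alpha+\tau$, where $\tau$ measures how well the data separate the null from the alternative, and obtains a dead zone when $\tau$ vanishes. This paper strengthens the bound in Gaussian models with polynomial rates slower than $n^{-1/2}$. An honest test that has local power must have worst-case power strictly below $\alpha$ near the null, so it has a dead zone even when $\tau>0$. The trade-off between power and the width of this zone is found with its sharp exponent. The smallest dead zone that permits detection of a fixed effect is determined exactly on the exponential scale, by a convex program. In regression discontinuity, a dead zone of order $n^{-\rho}$ with $\rho>2/5$ moves the detection threshold from $n^{-2/5}$ to a sharp multiple of $(\log n/n)^{2/5}$.
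\end{abstract}

\section{Introduction}

An honest confidence interval keeps its coverage under every bias that a stated class allows. The price is a \emph{dead zone}, the set of true effects that the dual test cannot be guaranteed to detect more often than its level $\alpha$. Theorem~5 of \citet{freeman} shows that part of this price is paid by every honest procedure. If the bias bound has order $n^{-\delta}$, worst-case power is asymptotically at most $\alpha$ against alternatives that vanish faster than $n^{-\delta}$, and at most $\alpha+\tau$ at the matched rate $n^{-\delta}$. When the null and the alternative can generate the same distribution, $\tau=0$ and a dead zone is forced. In smooth nonparametric problems $\tau>0$, and each alternative has a test that attains the sharp form of the bound. That theorem then forces no dead zone. This paper asks how small the dead zone of one test can be, and shows that one is forced after all.

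The organising idea is that a test has one power function for all alternatives, and that this function is analytic. A narrow dead zone makes it nearly equal to $\alpha$ across the interior of the null class. Analytic continuation carries this near-constancy to alternatives that a two-point argument regards as easy to detect.

Let the modulus of continuity have index $r<1$, so that $\delta=r/2$. Theorem~\ref{thm:main} shows that a test with power $\alpha+t$ at one matched-rate alternative obeys
\begin{equation}\label{eq:intro}
\text{worst-case power at }\pm u\,n^{-\delta}\ \le\ \alpha-t^{1/(1-r)+o(1)}+A\,u^{1/r},\qquad u>0,
\end{equation}
where $o(1)$ refers to $t\to0$. The last term has the order of $\tau$. The negative term is new. It lowers the ceiling strictly below $\alpha$ against faster alternatives, and it produces a dead zone at the matched rate. Among tests whose dead zone has half-width at most $wn^{-\delta}$, the largest worst-case power at a given matched-rate alternative is $\alpha+w^{2(1-r)/r+o(1)}$ as $w\to0$ (Corollary~\ref{cor:exponent}).

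Theorem~\ref{thm:exact} finds exactly where power returns. The smallest dead zone of an honest test that detects a fixed effect $\Delta$ has half-width
\[
\exp\{-n\,r\,\cE(\Delta)/2+o(n)\},
\]
where $\cE(\Delta)$ is the value of an explicit convex program. With a smaller exponent, worst-case power at $\Delta$ can tend to one. With a larger exponent it cannot exceed $\alpha$ in the limit. The constant $\cE(\Delta)$ is at least $\pi^2/4$ times the exponent given by the closest pair of distributions.

\begin{example}[Regression discontinuity]\label{ex:rd}
The regression function on $[-1,1]$ is $\beta\,1\{x\ge0\}+\theta(x)$ and is observed in white noise of level $n^{-1/2}$. The nuisance $\theta$ is continuous, and $\theta'$ is $M$-Lipschitz on each side of zero. Here $r=4/5$ \citep{donoholow}, and the usual bias-aware interval has both length and dead zone of order $n^{-2/5}$. Suppose the analyst wants a dead zone of order $n^{-1/2}$. Undersmoothing delivers it, but detects only effects of order $n^{-3/8}$. The best honest test detects effects of order $(\log n/n)^{2/5}$, and no honest test avoids the logarithm. Corollary~\ref{cor:rd} gives the threshold with its constant.
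\end{example}

The setting is the Gaussian shift model of Section~2.3 of \citet{freeman}. Theorem~\ref{thm:main} also covers non-convex classes and some models with independent non-Gaussian observations. It cannot hold under the abstract confounding assumption of that paper alone, since the $z$-test in a model without nuisance has no dead zone.

\subsection*{Related literature}

Optimal inference over convex classes is due to \citet{donoho} and \citet{ak}. Their power bounds, like the frontier of \citet{freeman}, treat one alternative at a time and are attained by tests based on linear estimators. Lemma~\ref{lem:linear} below is their construction. The results here concern what one test can do against near and distant alternatives together.

The closest quantitative results are bias--variance trade-offs for estimators. \citet{low} solves that problem in white noise, where affine estimators are optimal, and \citet{dsh} give general lower bounds. There a polynomial reduction in bias costs a polynomial increase in variance. For tests, a polynomial reduction in the dead zone turns out to cost only a logarithm. That exactly unbiased or similar procedures can be impossible, or have poor power, is well known \citep{liubrown,hp,andrews,bei}. What is needed here is a sharp account of \emph{nearly} similar tests. The logarithm resembles the price of adaptation in \citet{lepski}, but it arises with the smoothness class known.

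The analytic tools are classical. Lemma~\ref{lem:annulus} follows the pattern of complex interpolation \citep{calderon}, and Definition~\ref{def:energy} is an extremal problem over analytic discs in the spirit of \citet{poletsky}. \citet{psw} combine linear-programming duality with the three-lines theorem to obtain minimax rates in a different statistical problem.

\section{Main result}\label{sect:main}

Let $H$ be a real separable Hilbert space, $X\in H$ a known regressor, and $\cC\subset H$ the class of nuisances. The data are
\begin{equation}\label{eq:model}
Y=\beta X+\theta+n^{-1/2}W,\qquad \theta\in\cC,
\end{equation}
where $W$ is white noise on $H$ and $n>0$ need not be an integer. Write $\E_f$ for expectation when the mean of $Y$ is $f\in H$. Subtracting a multiple of $X$ makes the tested value zero, and $\Delta$ denotes the true effect. A test is a statistic $\phi\in[0,1]$ with power function $p(f)=\E_f\phi$. Fix $\alpha\in(0,1/2)$.

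\begin{definition}[Honesty and the dead zone]\label{def:dz}
A test is \emph{honest} if $p\le\alpha$ on $\cC$. Its worst-case power is $\Pi(\Delta)=\inf_{\theta\in\cC}p(\Delta X+\theta)$. Its \emph{dead zone} is $\{\Delta:\Pi(\Delta)\le\alpha\}$, and its \emph{half-width} $D(\phi)$ is the supremum of $|\Delta|$ over this set.
\end{definition}

Every honest interval gives an honest test, and every honest test gives an honest confidence set through $\phi(Y-bX)$, $b\in\R$. Definition~\ref{def:dz} fixes the tested value and moves the truth, as in the introduction and applications of \citet{freeman}. Definition~4 there fixes the truth and moves the tested value. The two agree, up to sign and rescaling, for intervals that shift by $b$ when $Y$ shifts by $bX$. For other intervals, the bounds below apply to guarantees that hold whatever the true value.

Call a set \emph{symmetric convex} if it is non-empty, closed, convex and equal to its negative. For such a class and $\Delta\ge0$ put
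\[
a(\Delta)=\dist(\Delta X,\cC),\qquad
d(\Delta)=\inf_{\theta_0,\theta_1\in\cC}\norm{\Delta X+\theta_1-\theta_0}=2a(\Delta/2).
\]
The sharp form of the bound $\alpha+\tau$ \citep[Proposition~3]{freeman} is
\begin{equation}\label{eq:frontier}
\Pi(\Delta)\le\Phi\big(\sqrt n\,d(|\Delta|)-z_{1-\alpha}\big).
\end{equation}
Positive constants $c,C$ may change from line to line.

\subsection{Dead zones of bias-aware intervals}

\begin{assumption}[Power modulus]\label{ass:power}
The class $\cC$ is symmetric convex, and $a(\Delta)\asymp\Delta^{1/r}$ on $(0,1]$ for some $r\in(0,1)$.
\end{assumption}

The matched rate is then $n^{-\delta}$ with $\delta=r/2$. Since $a(\Delta)\le\Delta\norm X$, the upper bound on $a$ extends to all $\Delta>0$. Let $\mathrm{cv}_\alpha(m)$ be the $1-\alpha$ quantile of $|N(m,1)|$.

\begin{lemma}[Bias-aware intervals]\label{lem:linear}
Let $\cC$ be symmetric convex and $a(B)>0$. There is a linear estimator $\hat\beta$ with worst-case bias $\bar B\le B$ and standard error $se\le B/(\sqrt n\,a(B))$ such that the test dual to the honest interval $\hat\beta\pm\mathrm{cv}_\alpha(\bar B/se)\,se$ satisfies
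\[
\Pi(\Delta)\ge\alpha+c_\alpha\min\{1,\ n\Delta^2a(B)^2/B^2\},\qquad|\Delta|\ge2B.
\]
The constant $c_\alpha>0$ is uniform over $\alpha$ in compact subsets of $(0,1/2)$.
\end{lemma}
\begin{proof}
Let $\theta_B$ be the projection of $BX$ on $\cC$ and $v=(BX-\theta_B)/a(B)$. The projection inequality and symmetry give $\sup_\cC|\ip v\theta|=k$, where $k=B\ip vX-a(B)$. As $k\ge0$, we have $\ip vX\ge a(B)/B$. Take $\hat\beta=\ip vY/\ip vX$. For $|\Delta|\ge2B$,
\[
|\ip v{\Delta X+\theta}|\ge k+(|\Delta|-2B)\ip vX+2a(B)\ge k+|\Delta|a(B)/B.
\]
Put $m_0=\sqrt n\,k$, $z=\mathrm{cv}_\alpha(m_0)$ and $g(m)=\Pr\{|N(m,1)|>z\}$. Then $g(m_0)=\alpha$, $z\ge z_{1-\alpha/2}$ and $z-m_0\in[z_{1-\alpha},z_{1-\alpha/2}]$. The derivative $g'(m)=\Phi'(z-m)(1-e^{-2zm})$ is non-negative for $m\ge0$, and is at least $2c_\alpha(m-m_0)$ on $[m_0,m_0+1]$. Integrating gives the claim.
\end{proof}

For linear estimators a narrow dead zone is expensive. The dead zone has half-width $2\bar B$. If $\bar B\le B$, applying the weights to $2BX-\theta$ shows that $se\ge B/(\sqrt n\,a(2B))$. So a half-width $wn^{-\delta}$ requires length of order at least $w^{-(1-r)/r}n^{-\delta}$. Intersecting two intervals does much better.

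\begin{proposition}[A shorter interval]\label{prop:two}
Under Assumption~\ref{ass:power}, for $n\ge1$ and $e^{-n}\le w\le1/2$ there is an honest non-randomised interval, possibly empty, with $D\le wn^{-\delta}$ and length at most $C\{\log(1/w)/n\}^{\delta}$.
\end{proposition}
\begin{proof}
Put $\varepsilon=cw^{2/r}$. For $c$ small, the interval of Lemma~\ref{lem:linear} with $2B=wn^{-\delta}$ and level $\alpha-\varepsilon$ has $\Pi(\Delta)>\alpha$ for all $|\Delta|\ge2B$. Intersect it with the level-$\varepsilon$ interval for $B'=\{\log(1/w)/n\}^\delta$. The result is honest by the union bound, and intersection cannot lower power. Its half-length is at most $B'+z_{1-\varepsilon/2}B'/(\sqrt n\,a(B'))\le CB'$.
\end{proof}

\subsection{A stronger minimax bound for honest inference}

The next assumption is local, and does not require $\cC$ to be convex.

\begin{assumption}[Local confounding at $\theta$]\label{ass:local}
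There is a symmetric convex set $\cK$ with $\theta+2\cK\subset\cC$ and
$\dist(\Delta X,\cK)\le A\Delta^{1/r}$ for all $\Delta>0$, where $r\in(0,1)$.
\end{assumption}

Under Assumption~\ref{ass:power} this holds at every $\theta\in\lambda\cC$ with $0\le\lambda<1$, by taking $\cK=(1-\lambda)\cC/2$.

\begin{theorem}[Honest power]\label{thm:main}
Make Assumption~\ref{ass:local}, and let $\delta=r/2$ and $\kappa\in(0,1-r)$. There is a constant $C$, depending only on $(A,r,\kappa)$, such that the following holds for all $n$ and $\xi$. Suppose an honest test has power $\alpha+t$, $t\ge0$, at the mean $\xi n^{-\delta}X+\theta$, and put
\[
\varepsilon=\big(t\,e^{-C|\xi|^{2/r}}\big)^{1/\kappa}.
\]
Then, for every $u>0$,
\begin{align}
\max_\pm\Pi(\pm un^{-\delta})&\le\alpha-\varepsilon+Au^{1/r},\label{eq:max}\\
\min_\pm\Pi(\pm un^{-\delta})&\le\alpha-\varepsilon+A^2u^{2/r}.\label{eq:min}
\end{align}
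In particular:
\begin{enumerate}[(i)]
\item the dead zone contains every $\Delta$ with $|\Delta|\le(\varepsilon/A)^rn^{-\delta}$;
\item if $D(\phi)\le wn^{-\delta}$, then $t\le(A^2w^{2/r})^\kappa e^{C|\xi|^{2/r}}$.
\end{enumerate}
\end{theorem}

The constants do not depend on $\alpha$, and $H$, $X$ and $\cC$ may change with $n$. The theorem therefore applies to asymptotically honest tests, with $\alpha$ replaced by $\alpha+o(1)$. If $t$ stays bounded away from zero, worst-case power against $n^{-\rho}$ alternatives with $\rho>\delta$ is eventually below $\alpha$ by a fixed amount. If instead the dead zone is $o(n^{-\delta})$, then (ii) removes all power at the matched rate. This happens at every nuisance satisfying Assumption~\ref{ass:local}, not only at a least favourable one. In either case no single test attains \eqref{eq:frontier} at all alternatives.

The proof uses two lemmas. Write $H_{\mathbb C}=H+iH$, and $f\cdot g$ for the bilinear extension of the inner product.

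\begin{lemma}[Analytic power]\label{lem:analytic}
For any test, $q=p-\alpha$ extends holomorphically to $H_{\mathbb C}$, with
$|q(f)|\le\exp(n\norm{\im f}^2/2)$. For real $f,g$,
\begin{equation}\label{eq:diff}
|p(f+g)-p(f)|\le\sqrt n\norm g,\qquad |p(f+g)+p(f-g)-2p(f)|\le2n\norm g^2 .
\end{equation}
\end{lemma}
\begin{proof}
Define $q(f)=\E_0[(\phi-\alpha)\exp(\sqrt n\,W(f)-n\,f\cdot f/2)]$. The exponential has modulus $\exp(n\norm{\im f}^2/2)$ times the likelihood ratio of $\re f$, which gives the bound. The function is holomorphic on complex lines by dominated convergence and is locally bounded, so it is holomorphic. Differentiating the likelihood ratio bounds the first two derivatives of $s\mapsto p(f+sg)$ by $\sqrt n\norm g\,\E|N|$ and $n\norm g^2\,\E|N^2-1|$, with $N$ standard normal. This gives \eqref{eq:diff}.
\end{proof}

\begin{lemma}[An annulus joining the null to the alternative]\label{lem:annulus}
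Let $\cK$ be symmetric convex with $\dist(\Delta X,\cK)\le A\Delta^{1/r}$ for all $\Delta>0$, and let $\kappa\in(0,1-r)$. There are $R_0<1<R_1$ and $C$, depending only on $(A,r,\kappa)$, with $\log R_1/\log(R_1/R_0)\ge\kappa$ and the following property. For every $\Delta$ there is an $H_{\mathbb C}$-valued map $Z$, holomorphic near $\{R_0\le|z|\le R_1\}$, such that
\[
Z(1)=\Delta X,\qquad Z(z)\in\cK\ \text{ for }|z|=R_0,\qquad
\norm{Z(z)-\Delta X}\le C|\Delta|^{1/r}\ \text{ for }R_0\le|z|\le R_1 .
\]
\end{lemma}
\begin{proof}
By symmetry take $\Delta>0$. Put $\gamma=1/r$, $\eta=\min\{1,(1-r-\kappa)/r\}$, $R_0=2^{-1-\eta}$ and $R_1=2^{\gamma-1-\eta}$. Then $\log R_1/\log(R_1/R_0)=1-r-r\eta\ge\kappa$, and $\sum_{j\ge0}2^{-\eta j}\le2/\eta$.

Let $s_j=13\Delta2^{-j}/\eta$, let $k_j$ be the projection of $s_jX$ on $\cK$, and put $g_j=k_{j+1}/s_{j+1}-k_j/s_j$. Since $\norm{X-k_j/s_j}\le As_j^{\gamma-1}$,
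\[
g_j\in(3/s_j)\cK,\qquad\norm{g_j}\le2As_j^{\gamma-1},\qquad X=k_0/s_0+\sum_{j\ge0}g_j .
\]
Define
\[
Z(z)=\Delta k_0/s_0+\Delta\sum_{j\ge0}c_j(z)g_j,\qquad c_j(z)=\frac{z^j+(R_0^2/z)^j}{1+R_0^{2j}} .
\]
The series converges locally uniformly for $R_0^22^{1-\gamma}<|z|<2^{\gamma-1}$. As $c_j(1)=1$, we have $Z(1)=\Delta X$. Also $|c_j(z)|\le2|z|^j$ for $|z|\ge R_0$.

On $|z|=R_0$ we have $R_0^2/z=\bar z$, so every $c_j(z)$ is real. Hence $Z(z)\in m\cK$ with
\[
m=\frac{\Delta}{s_0}\Big(1+6\sum_j(2R_0)^j\Big)\le\frac{\eta}{13}\Big(1+\frac{12}\eta\Big)\le1 .
\]
On the whole annulus, $\norm{Z(z)-\Delta X}\le\Delta\sum_j3R_1^j\norm{g_j}\le12A\Delta s_0^{\gamma-1}/\eta=C\Delta^\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon_0=\alpha-\inf_{\theta+\cK}p$. By honesty, $|q|\le\varepsilon_0\le1$ on $\theta+\cK$. Take $Z$ from Lemma~\ref{lem:annulus} with $\Delta=\xi n^{-\delta}$, so that $n|\Delta|^{2/r}=|\xi|^{2/r}$. The holomorphic function $q(\theta+Z(z))$ equals $t$ at $z=1$. Its modulus is at most $\varepsilon_0$ on $|z|=R_0$, and at most $\exp(C|\xi|^{2/r})$ on $|z|=R_1$ by Lemma~\ref{lem:analytic}. Hadamard's three-circles theorem gives $t\le\varepsilon_0^\kappa\exp(C|\xi|^{2/r})$, that is, $\varepsilon\le\varepsilon_0$.

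Now let $k$ be the projection of $un^{-\delta}X$ on $\cK$ and $g=un^{-\delta}X-k$, so that $\sqrt n\norm g\le Au^{1/r}$. For $f\in\theta+\cK$ the mean $f\pm g$ has effect $\pm un^{-\delta}$ and nuisance $f\mp k\in\theta+2\cK\subset\cC$. By \eqref{eq:diff},
\begin{equation}\label{eq:shift}
\max_\pm\Pi(\pm un^{-\delta})\le p(f)+\sqrt n\norm g,\qquad
\min_\pm\Pi(\pm un^{-\delta})\le p(f)+n\norm g^2 .
\end{equation}
Taking the infimum over $f$ proves \eqref{eq:max} and \eqref{eq:min}. Part (i) follows from \eqref{eq:max}. For (ii), the left side of \eqref{eq:min} exceeds $\alpha$ for every $u>w$, so $\varepsilon\le A^2w^{2/r}$.
\end{proof}

\begin{corollary}[The sharp exponent]\label{cor:exponent}
Make Assumption~\ref{ass:power} and fix $\xi\ne0$. As $w\to0$, uniformly in $n\ge1$,
\[
\sup\{\Pi(\xi n^{-\delta}):\phi\text{ honest},\ D(\phi)\le wn^{-\delta}\}=\alpha+w^{2(1-r)/r+o(1)} .
\]
\end{corollary}
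\begin{proof}
The upper bound is Theorem~\ref{thm:main}(ii) with $\theta=0$ and $\kappa\uparrow1-r$. Lemma~\ref{lem:linear} with $2B=wn^{-\delta}$ gives excess power at least $c\,\xi^2w^{2(1-r)/r}$ for small $w$.
\end{proof}

So Theorem~\ref{thm:main} is false for $\kappa>1-r$. Proposition~\ref{prop:endpoint} shows that it also fails at $\kappa=1-r$.

\begin{remark}[Non-Gaussian data]
Theorem~\ref{thm:main} holds, with different constants, for $n$ independent observations with density $1+\beta X+\theta$ relative to a probability measure $P_0$. Here $H$ is the mean-zero subspace of $L^2(P_0)$, and $|\beta X+\theta|\le1/2$ for all parameter values considered. Indeed $q$ is now a polynomial on $H_{\mathbb C}$. For an admissible real $f$ and any complex $g$, the Cauchy--Schwarz inequality gives
\[
|q(f+g)|\le\Big(\int\frac{|1+f+g|^2}{1+f}\,dP_0\Big)^{n/2}\le(1+2\norm g^2)^{n/2}\le e^{n\norm g^2}.
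\]
With $f=\Delta X+\theta$ this supplies the bound on $|z|=R_1$. When $\sqrt n\norm g\le1$, Cauchy's estimates give \eqref{eq:diff} up to an absolute factor. Otherwise \eqref{eq:diff} is trivial for admissible means. The rest of the proof is unchanged.
\end{remark}

\subsection{The exact threshold}

In this subsection $H$, $X$ and $\cC$ are fixed.

\begin{assumption}\label{ass:log}
The class $\cC$ is symmetric convex, and is the sum of a closed subspace and a bounded set. As $\Delta\downarrow0$, $\log a(\Delta)/\log\Delta\to1/r$ with $r\in(0,1)$.
\end{assumption}

This allows any regularly varying modulus of index $r$. Let $I=(-1,1)$ and $I^c=\R\setminus I$. For $b\in L^2(\R;H)$ write
\[
h_b(z)=\frac1\pi\int\frac{b(s)}{s-z}\,ds .
\]
The following facts are standard \citep[Chapters II and III]{garnett}, and apply coordinatewise. On the upper half-plane $\im h_b$ is the Poisson integral of $b$. The boundary values of $h_b$ are $\Hil b+ib$, where the Hilbert transform $\Hil$ is a skew-adjoint isometry of $L^2$. Every function $h$ in the Hardy space $H^2$ equals $h_b$, with $b$ the boundary value of $\im h$. If $b$ vanishes on $I$, then $h_b$ is holomorphic across $I$ and real there. If $b$ is odd, then $h_b(iR)$ is real for all $R>0$.

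\begin{definition}[Energy]\label{def:energy}
A function $b\in L^2(I^c;H)$ \emph{carries} $f\in H$ if $f+h_b(t)\in\cC$ for every $t\in I$. Put
\[
J(f)=\inf\Big\{\tfrac14\int_{I^c}\norm{b(s)}^2ds:\ b\text{ carries }f\Big\},\qquad
\cE(\Delta)=\inf_{\theta\in\cC}J(\Delta X+\theta).
\]
\end{definition}

The program defining $\cE$ is convex in $(\Delta,\theta,b)$. Replacing $b(s)$ by $-b(-s)$ replaces $h_b(t)$ by $h_b(-t)$. Averaging the two shows that $b$ may be taken odd.

\begin{theorem}[The smallest dead zone]\label{thm:exact}
Make Assumption~\ref{ass:log} and fix $\Delta>0$ and $\Lambda>0$. Then $0<\cE(\Delta)<\infty$, and the following hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item If $\Lambda>r\cE(\Delta)/2$, every sequence of honest tests with $D(\phi_n)\le e^{-n\Lambda}$ has
$\limsup_n\Pi_n(\pm\Delta)\le\alpha$.
\item If $\Lambda<r\cE(\Delta)/2$, there are honest tests with $D(\phi_n)\le e^{-n\Lambda}$ for all large $n$ and
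$\inf_{|\Delta'|\ge\Delta}\Pi_n(\Delta')\to1$.
\end{enumerate}
\end{theorem}

The proof has three parts. Lemma~\ref{lem:energy} bounds the energy. Lemma~\ref{lem:lower} turns a feasible point of the program into an impossibility result. Lemma~\ref{lem:upper} turns a solution of the dual program into a test.

\begin{lemma}[Size of the energy]\label{lem:energy}
Let $\cC$ be symmetric convex with $a(\Delta)\le A\Delta^{1/r'}$ for all $\Delta>0$, where $r'\in(0,1)$. Then $\cE$ is convex and continuous, and
\[
\frac{\pi^2}8\,d(\Delta)^2\le\cE(\Delta)\le C\Delta^{2/r'},\qquad\Delta>0 .
\]
\end{lemma}
\begin{proof}
If $b$ carries $\Delta X+\theta$, then $d(\Delta)\le\norm{h_b(0)}\le(\sqrt2/\pi)\norm b_{L^2}$ by the Cauchy--Schwarz inequality. This is the lower bound.

For the upper bound take $Z$ from Lemma~\ref{lem:annulus} with $\cK=\cC$, and put
\[
\zeta(z)=\exp\Big\{\frac i\pi\log(1/R_0)\,\log\frac{z-1}{z+1}\Big\},\qquad\im z>0,
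\]
with the principal logarithm. This maps into $\{R_0<|\zeta|<1\}$, has boundary modulus $R_0$ on $I$, and satisfies $|\zeta(z)-1|\le C/(1+|z|)$. Cauchy's estimates near $1$, and the bound of Lemma~\ref{lem:annulus} elsewhere, give $\norm{Z(\zeta)-\Delta X}\le C\Delta^{1/r'}|\zeta-1|$. Thus $h=Z\circ\zeta-\Delta X$ lies in $H^2$ with norm at most $C\Delta^{1/r'}$. On $I$ it is real and $\Delta X+h\in\cC$. So $b=\im h$ carries $\Delta X$. Finally $\cE$ is even, convex and finite, hence continuous.
\end{proof}

Under Assumption~\ref{ass:log} the lemma applies for each $r'\in(r,1)$, and $d(\Delta)>0$. By \eqref{eq:frontier}, a test whose null rejection probability is at most $e^{-nE}$ can be consistent at $\Delta$ only if $E\le d(\Delta)^2/2$. The next two lemmas show that keeping the null rejection probability within $e^{-nE}$ \emph{of} $\alpha$ is cheaper. Its exponent is $\cE(\Delta)$, which is larger by a factor of at least $\pi^2/4$.

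\begin{lemma}[Nearly similar tests have no power]\label{lem:lower}
Fix $g\in L^2(I^c)$ and $\lambda\in(0,1]$. Along a sequence $n\to\infty$, consider models \eqref{eq:model} with symmetric convex classes $\cC_n$. Let $f_n$ be carried by an odd $b_n$ with $\norm{b_n(s)}\le g(s)$, and let tests satisfy $|p_n-\alpha|\le\varepsilon_n$ on $\lambda\cC_n$. If
$\liminf_n n^{-1}\log(1/\varepsilon_n)>\frac14\int g^2$, then $p_n(\lambda f_n)\to\alpha$.
\end{lemma}
\begin{proof}
Put $E=\frac14\int g^2$ and choose $E'>E$ with $\varepsilon_n\le e^{-nE'}$ eventually. Let $U$ be the Poisson integral of $g^2$, extended by zero on $I$. Jensen's inequality gives $\norm{\im h_{b_n}}^2\le U$. By Lemma~\ref{lem:analytic},
\[
V(z)=\log\big|q_n\big(\lambda f_n+\lambda h_{b_n}(z)\big)\big|-\tfrac n2U(z)
\]
is subharmonic and non-positive on the upper half-plane. Its upper limit at each point of $I$ is at most $-nE'$. The two-constants theorem \citep[Section~4.3]{ransford} bounds $V(iR)$ by $-nE'$ times the harmonic measure of $I$ at $iR$, which is $(2/\pi)\arctan(1/R)$. Also $U(iR)\le4E/(\pi R)$. Since $h_{b_n}(iR)$ is real, \eqref{eq:diff} yields
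\[
|p_n(\lambda f_n)-\alpha|\le\exp\Big\{\frac{2n}\pi\Big(\frac ER-E'\arctan\frac1R\Big)\Big\}
+\frac{\sqrt n}\pi\int\frac{g(s)\,ds}{\sqrt{s^2+R^2}} .
\]
Take $R=n/T$ with $T$ fixed. For any $S$, splitting the integral at $|s|=S$ bounds the last term by $C_ST/\sqrt n+(T\int_{|s|>S}g^2)^{1/2}$, so it tends to zero. The first term tends to $\exp\{-2T(E'-E)/\pi\}$. Let $T\to\infty$.
\end{proof}

\begin{lemma}[Nearly similar statistics with full power]\label{lem:upper}
Let $H=\R^k$, let $\cC$ be compact and convex, and let $S$ be a closed set on which $J>E>0$. For all large $n$ there are statistics $\psi_n$ with $-C/n\le\psi_n\le1$ and
\[
\sup_{\theta\in\cC}|\E_\theta\psi_n|\le e^{-nE},\qquad\inf_{f\in S}\E_f\psi_n\to1 .
\]
\end{lemma}
\begin{proof}
\emph{Step 1: duality.} Fix $f\in S$ and $E'\in(E,J(f))$. In $L^2(I;\R^k)$ consider the set of functions $f+h_b$ with $b\in L^2(I^c)$ and $\frac14\norm b^2\le E'$, and the set of functions with values in $\cC$ almost everywhere. Both are convex and weakly compact. They are disjoint, because $h_b$ is continuous on $I$ and no such $b$ carries $f$. So some $u\in L^2(I;\R^k)$ separates them strictly. With $\sigma$ the support function of $\cC$ and $u$ extended by zero, this says
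\[
M(u):=\int_I\big[\ip uf-\sigma(u)\big]\ >\ 2\sqrt{E'}\,N(u),\qquad N(u):=\norm{\Hil u}_{L^2(I^c)} .
\]
Here $M$ is concave, $N$ is convex, and both are unchanged by reflection, so $u$ can be taken even. After multiplying $u$ by a positive number, $2M(u)-N(u)^2>4E'$.

Let $y=-1_I\Hil u$, an odd function. Then $\int\ip u{\Hil y}=\norm y^2$ and $\norm u^2=\norm y^2+N(u)^2$. Integrating the inequality $\dist(v,\cC)^2\ge2\{\ip uv-\sigma(u)\}-|u|^2$ at $v=f+\Hil y$ gives
\begin{equation}\label{eq:dual}
\int_I\big[\dist(f+\Hil y,\cC)^2-|y|^2\big]\ \ge\ 2M(u)-N(u)^2\ >\ 4E' .
\end{equation}
The left side is continuous in $y\in L^2(I)$. We may therefore replace $y$ by an odd smooth function with compact support in $I$, keeping the left side above $4E'$. Then $h_y$ is bounded and continuous on the closed upper half-plane, and is real on $I^c$ and at $iR$.

\emph{Step 2: signed mixtures are small near $f$.} Let $\mu$ be a finitely supported signed measure on $\cC$, with total mass $\norm\mu=\sum_\theta|\mu(\theta)|$, and put
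\[
m(v)=(n/2\pi)^{k/2}\sum_\theta\mu(\theta)\,e^{-n(v-\theta)\cdot(v-\theta)/2}.
\]
This function is entire on $\mathbb C^k$, and
\[
|m(v)|\le n^{k/2}\norm\mu\exp\big\{-\tfrac n2\big[\dist(\re v,\cC)^2-|\im v|^2\big]\big\}.
\]
Write $\norm m_1$ and $\norm m_\infty$ for its norms on $\R^k$. Let $P_R(t)=R/\{\pi(t^2+R^2)\}$ and $\omega=\int_IP_R$. For real $f'$, the function $z\mapsto m(f'-h_y(iR)+h_y(z))$ is bounded and holomorphic. It equals $m(f')$ at $iR$, and the argument of $m$ is real for $z\in I^c$. Bounding its log-modulus at $iR$ by the Poisson integral gives
\[
\log|m(f')|\le(1-\omega)\log\norm m_\infty+\omega\log(n^{k/2}\norm\mu)
-\frac n2\int_IP_R\big[\dist(f'-h_y(iR)+\Hil y,\cC)^2-|y|^2\big].
\]
As $R\to\infty$, $h_y(iR)\to0$ and $P_R/\omega\to1/2$ uniformly on $I$. By \eqref{eq:dual} there are an $R$ and an open ball about $f$, not depending on $n$ or $\mu$, on which
\begin{equation}\label{eq:local}
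|m|\le\norm m_\infty^{1-\omega}\big(n^{k/2}e^{-nE'}\norm\mu\big)^\omega
\le n^{-k-1}\norm m_\infty+n^{C}e^{-nE'}\norm\mu .
\end{equation}
The second inequality is the weighted arithmetic--geometric mean inequality, for $n\ge1$.

\emph{Step 3: one inequality for all mixtures.} Choose $L$ so that $\Pr_\theta\{|Y|>L\}\le e^{-2nE}$ for all $\theta\in\cC$ and large $n$. Cover the compact set $S\cap\{|v|\le L+1\}$ by finitely many of the balls from Step~2. Let $K$ be their union together with $\{|v|>L\}$. It contains a uniform neighbourhood of $S$, so $\inf_{f\in S}\Pr_f\{Y\in K\}\to1$.

The Fourier transform satisfies $|\hat m(\nu)|\le\min\{\norm m_1,\norm\mu e^{-|\nu|^2/(2n)}\}$. Splitting the inversion integral at $|\nu|=3n\sqrt E$ gives
\[
\norm m_\infty\le Cn^k\norm m_1+Cn^{k/2}e^{-2nE}\norm\mu .
\]
Insert this in \eqref{eq:local} and integrate over the balls. Each of the finitely many exponents $E'$ exceeds $E$, and $\int_{|v|>L}|m|\le e^{-2nE}\norm\mu$. Hence, for all large $n$ and all $\mu$,
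\begin{equation}\label{eq:HB}
\Big|\int_Km\Big|\le\frac Cn\norm m_1+e^{-nE}\norm\mu .
\end{equation}

\emph{Step 4: the statistic.} The pairs $(m,\mu)$ form a subspace of $L^1(\R^k)\oplus\ell^1(\cC)$. Give this sum the norm on the right of \eqref{eq:HB}, and extend the functional $(m,\mu)\mapsto\int_Km$ by the Hahn--Banach theorem. This yields functions $|\chi|\le C/n$ on $\R^k$ and $|\varrho|\le e^{-nE}$ on $\cC$ with $\int_Km=\int\chi m+\sum_\theta\varrho(\theta)\mu(\theta)$. A point mass at $\theta$ gives $\E_\theta[1_K-\chi]=\varrho(\theta)$. Take $\psi_n=(1_K-\chi)/(1+C/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Positivity and finiteness follow from Lemma~\ref{lem:energy}.

(i) Let $\phi$ be honest with $D(\phi)\le D$, where $D>0$, and let $\lambda\in(0,1)$. Repeat the argument for the second inequality in \eqref{eq:shift}, with $f\in\lambda\cC$ and $k$ the projection of $2DX$ on $(1-\lambda)\cC$. Since $\Pi(\pm2D)>\alpha$,
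\begin{equation}\label{eq:deficit}
0\le\alpha-p\le n\,a\big(2D/(1-\lambda)\big)^2\qquad\text{on }\lambda\cC .
\end{equation}
For $D=e^{-n\Lambda}$ the right side is $\exp\{-2n\Lambda/r+o(n)\}$. By continuity of $\cE$, choose $\lambda$ with $\cE(\Delta/\lambda)<2\Lambda/r$. Choose $\theta\in\cC$ and an odd $b$ that carries $(\Delta/\lambda)X+\theta$ with $\frac14\norm b^2<2\Lambda/r$. Lemma~\ref{lem:lower} gives $p_n(\Delta X+\lambda\theta)\to\alpha$. Changing the signs of $\theta$ and $b$ treats $-\Delta$.

(ii) Choose $2\Lambda/r<E<E_1<\cE(\Delta)$. Projecting the data on the orthogonal complement of the subspace in Assumption~\ref{ass:log} changes neither $a$ nor $\cE$. So we may assume that $\cC$ is bounded, and hence weakly compact.

We first reduce to finite dimension. Consider the weakly compact set of pairs $(f,b)$ with $f\in\Delta X+\cC$ and $\frac14\norm b^2\le E_1$. In no such pair does $b$ carry $f$. So each pair has $t\in I$ and $u\in H$ with $\ip u{f+h_b(t)}>\sigma(u)$, where $\sigma$ is the support function of $\cC$. This condition is weakly open in $(f,b)$, so finitely many $(t_j,u_j)$ serve for all pairs. Let $Q$ be the orthogonal projection on the span of the $u_j$. The class $Q\cC$ is compact and has the same support function on that span. In the model for $QY$, therefore, $J\ge E_1$ on $Q(\Delta X+\cC)$. If $b$ carries $f$ and $|s|\le1$, then $sb$ carries $sf$. Hence $J\ge E_1$ on the closed set
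$S=\{Q(\Delta'X+\theta):|\Delta'|\ge\Delta,\ \theta\in\cC\}$, and Lemma~\ref{lem:upper} applies.

The statistic of that lemma may have negative mean at intermediate effects. To prevent this we square its mean. Choose $\nu\in(0,1)$ with $(1-\nu)E>2\Lambda/r$. Split $Y$ into three independent copies with sample sizes $n_1=n_2=(1-\nu)n/2$ and $n_3=\nu n$. This is done by adding independent Gaussian noise with the positive semi-definite covariance matrix $(1\{i=j\}/n_i-1/n)_{ij}$. Let $\Psi=\psi_{n_1}(QY_1)\psi_{n_1}(QY_2)$ and $v_n(f)=\E_f\Psi$. Then $-C/n\le\Psi\le1$, and:
\begin{itemize}
\item $v_n\ge0$ everywhere;
\item $v_n\le\varepsilon_n:=e^{-(1-\nu)nE}$ on $\cC$;
\item $v_n\to1$ uniformly over effects $|\Delta'|\ge\Delta$.
\end{itemize}
Let $\phi_0$ be the test of Lemma~\ref{lem:linear} based on $Y_3$, with $2B=e^{-n\Lambda}$. Choose its level so that $\phi_1=\alpha/2+(1-\alpha/2)\phi_0$ has level $\alpha-\varepsilon_n$. Define
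\[
\phi_n=\phi_1+(1-\phi_1)\Psi,
\]
averaged over the added noise. This lies in $[0,1]$ for large $n$. If $p_1$ is the power function of $\phi_1$, that of $\phi_n$ is $p_1+(1-p_1)v_n$. It is at most $\alpha$ on $\cC$. It is at least $v_n$, which gives uniform consistency. It is also at least $p_1$, so for $|\Delta'|\ge2B$,
\[
\Pi_n(\Delta')\ge\alpha-\varepsilon_n+c\min\{1,\nu n\,a(B)^2\}.
\]
Since $a(B)^2=\exp\{-2n\Lambda/r+o(n)\}$, the right side exceeds $\alpha$ for large $n$. Thus $D(\phi_n)\le e^{-n\Lambda}$.
\end{proof}

\section{Application to regression discontinuity}

In Example~\ref{ex:rd}, $H=L^2[-1,1]$ and $X=1\{x\ge0\}$. The class is the sum of a bounded set and the three-dimensional space of continuous functions that are linear on each side of zero. The modulus has index $r=4/5$, so Assumptions~\ref{ass:power} and~\ref{ass:log} hold. Let $\cE_\ell$ be the energy at effect $1$ in the same model with $M=1$ on the window $[-\ell,\ell]$. Restriction to a smaller window preserves feasibility, so $\cE_\ell$ is non-decreasing. Put $c_*=\lim_{\ell\to\infty}\cE_\ell$.

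\begin{corollary}[The local threshold]\label{cor:rd}
The universal constant $c_*$ is positive and finite. Let $w_n\to0$ with $L_n=\log(1/w_n)=o(n)$, and put
\[
\Delta_n=\xi\,\big(M^{1/2}L_n/n\big)^{2/5},\qquad\xi_*=\big(5/(2c_*)\big)^{2/5}.
\]
\begin{enumerate}[(i)]
\item If $0<\xi<\xi_*$, all honest tests with $D(\phi_n)\le w_nn^{-2/5}$ have $\limsup_n\Pi_n(\pm\Delta_n)\le\alpha$.
\item If $\xi>\xi_*$, some honest tests with $D(\phi_n)\le w_nn^{-2/5}$ for large $n$ have $\inf_{|\Delta|\ge\Delta_n}\Pi_n(\Delta)\to1$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $G>0$ put $\ell=\sqrt{M/G}$. The substitution $f\mapsto G^{-1}f(\cdot/\ell)$ turns the experiment into the one with $M=1$ on $[-\ell,\ell]$. The sample size becomes $n'=nG^{5/2}M^{-1/2}$, and effects are measured in units of $G$. In particular $\cE_\ell=M^{1/2}G^{-5/2}\cE(G)$. Lemma~\ref{lem:energy}, with $G\to0$, gives $0<c_*<\infty$.

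(i) For each integer $\ell$ choose $\theta_\ell$, and an odd $b_\ell$ carrying $X+\theta_\ell$ on $[-\ell,\ell]$, with $\frac14\norm{b_\ell}^2\le c_*+1/\ell$. Subtracting a continuous piecewise linear function, assume $\theta_\ell(0)=\theta_\ell'(0\pm)=0$. Extend $b_\ell$ by zero outside the window. Along a subsequence, $\theta_\ell\to\theta$ locally uniformly by the Arzel\`a--Ascoli theorem, and $b_\ell\to b$ weakly in $L^2(I^c;L^2(\R))$. The limit is odd and has $\frac14\norm b^2\le c_*$. The classes are weakly closed, so on every window the restriction of $b$ carries that of $X+\theta$.

Choose $\lambda<1$ with $(\xi/\lambda)^{5/2}c_*<5/2$ and rescale with $G=\Delta_n/\lambda$. Then $n'=(\xi/\lambda)^{5/2}L_n\to\infty$. By \eqref{eq:deficit}, $|p_n-\alpha|\le\varepsilon_n=Cw_n^{5/2}$ on $\lambda\cC$, and $\log(1/\varepsilon_n)/n'\to(5/2)(\lambda/\xi)^{5/2}>c_*$. Lemma~\ref{lem:lower}, with $g(s)=\norm{b(s)}_{L^2(\R)}$, shows that power at the rescaled mean $\lambda(X+\theta)$ tends to $\alpha$. This mean has effect $\Delta_n$ in the original units. The other sign is symmetric.

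(ii) Fix $\ell$ with $\xi^{5/2}\cE_\ell>5/2$, and fix $\Lambda\in(\xi^{-5/2},2\cE_\ell/5)$. Rescale with $G=\Delta_n\to0$, so that $n'=\xi^{5/2}L_n$, and discard the data outside $[-\ell,\ell]$. Theorem~\ref{thm:exact}(ii) gives honest tests that are uniformly consistent beyond $\Delta_n$. In the original units their half-width is at most $\Delta_nw_n^{\Lambda\xi^{5/2}}$. This is $o(w_nn^{-2/5})$, because $\Lambda\xi^{5/2}>1$.
\end{proof}

For a dead zone of half-width $n^{-\rho}$ with $\rho>2/5$, the detection threshold is therefore
\[
\left\{\frac{(5\rho-2)\,M^{1/2}\log n}{2c_*\,n}\right\}^{2/5}.
\]
The interval of Proposition~\ref{prop:two} attains it up to a constant factor.

At the matched rate, Corollary~\ref{cor:exponent} gives excess power $w^{1/2+o(1)}$, while Lemma~\ref{lem:linear} gives a multiple of $w^{1/2}$. The last result shows that the $o(1)$ cannot be removed.

\begin{proposition}[The endpoint fails]\label{prop:endpoint}
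In Example~\ref{ex:rd} there is $\xi_0$ such that, for $\xi>\xi_0$,
\[
\lim_{w\to0}\ w^{-1/2}\liminf_{n\to\infty}\ \sup\big\{\Pi(\xi n^{-2/5})-\alpha:\ \phi\text{ honest},\ D(\phi)\le wn^{-2/5}\big\}=\infty .
\]
\end{proposition}
\begin{proof}
Take a bounded odd $v$ of unit norm, supported on $1/2\le|x|\le1$, with $c_1=\int_0^1v>0$ and $\int_0^1xv=0$. Fix an integer $k$ and $\eta>0$. For $j=1,\dots,k$ put $\eta_j=2^{-j}\eta$, $l_j=\eta_jn^{-1/5}$ and $T_j=\sqrt n\,\ip{l_j^{-1/2}v(\cdot/l_j)}{Y}$. The supports overlap only in null sets, so the $T_j$ are independent $N(m_j,1)$. By Taylor's theorem there is $c_2$ such that $|m_j-c_1\xi\eta_j^{1/2}|\le c_2\eta_j^{5/2}$ at effect $\xi n^{-2/5}$.

The statistic $\Psi=\prod_j(1-\sqrt2e^{-T_j^2/2})$ has $|\Psi|\le1$ and mean $\prod_j(1-e^{-m_j^2/4})\ge0$. Under the null its mean is at most $\varepsilon=\prod_jc_2^2\eta_j^5$. At effect $\xi n^{-2/5}$, for small $\eta$, we have $c_1\xi\eta_j^{1/2}/2\le m_j\le1$. The mean is then at least
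\[
\prod_j\frac{c_1^2\xi^2\eta_j}{20}=(c_3\xi^2)^k\varepsilon^{1/5},\qquad c_3=\frac{c_1^2}{20c_2^{2/5}} .
\]
Let $\phi_0$ be the test of Lemma~\ref{lem:linear} with $2B=wn^{-2/5}$ and level $\alpha(1-\varepsilon)/\{2(1-\alpha)\}$. Then $\phi=\alpha/2+(1-\alpha)\phi_0+\alpha\Psi/2$ is an honest test. For $|\Delta|\ge2B$ its power is at least $\alpha-\alpha\varepsilon/2+cw^{5/2}+\alpha\,\E\Psi/2$. Choose $\eta$ so that $\varepsilon=cw^{5/2}$, noting that $c$ does not depend on $k$ and that $\eta\to0$ as $w\to0$. Then $D(\phi)\le2B$, and the excess power at $\xi n^{-2/5}$ is at least $(\alpha/2)c^{1/5}(c_3\xi^2)^kw^{1/2}$. As $k$ is arbitrary, $\xi_0=c_3^{-1/2}$ works.
\end{proof}

\section{Conclusion and recommendations}

A dead zone does not require exact confounding. In Gaussian models with modulus index below one, every honest test with local power has a dead zone at the matched rate. Making it of smaller order removes all power at that rate, and the energy $\cE$ determines exactly where power returns.

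Two recommendations follow. First, the dead zone should be reported together with the length of the interval or a power calculation. On its own it can be made smaller by any power of $n$ at a logarithmic cost. Second, when a narrow dead zone is wanted, intersecting two bias-aware intervals achieves the optimal rate and undersmoothing does not. The intersection is empty with positive probability, which an analyst may reasonably count against it.

Two matters remain open. The constant $c_*$ is characterised by a convex program but is not computed here. The tests that attain it are randomised, and their confidence sets need not be intervals, so for intervals the threshold is shown to be attained only up to a constant factor.

\end{document}
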